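\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\noindent{\LARGE\bf The exact capacity of superposition over all randomized block codes}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Vector symbolic architectures store a sequence by adding code vectors and retrieve it with linear readouts. For the standard random codes, Gaussian theory predicts a capacity below one bit per neuron. It has been unclear whether sparse, structured or learned codes could do better. Here we determine the optimum over all codes made of independent blocks, with any block size and any finitely supported block distribution. When symbols are detected by threshold units, which may be trained on the whole codebook, a superposition of $M$ items has a capacity of exactly $-\frac{M^2}{2}\ln(1-M^{-2})$ nats per neuron. For long sequences this is half a nat, or $0.721$ bits, and bipolar codes attain it. We also find the optimum at every position of a noisy memory with a recency effect. For winner-take-all classification with blockwise readouts, at fixed block size and signal-to-noise ratio $\gamma$, the optimum for long sequences is $\gamma/(2(1+\gamma))$ nats per neuron. For two items and large blocks, in contrast, a designed code doubles the winner-take-all capacity of bipolar codes. Finally, the half-nat limit extends to deterministic pseudo-orthogonal codebooks with large alphabets.

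\section{Introduction}

Vector symbolic architectures (VSAs) represent symbols by random high-dimensional vectors and combine them by addition (Plate, 2003; Kanerva, 2009). A symbol is retrieved by taking an inner product, and the other stored symbols contribute crosstalk. Frady, Kleyko and Sommer (2017) modeled this crosstalk as Gaussian. They found that the common VSA models share one signal-to-noise ratio and one capacity, numerically about half a bit per neuron. They then asked whether these codes are optimal. Training the encoder and decoder by gradient descent gave no improvement, but this leaves open whether a better code exists.

Subsequent theory has mostly analyzed particular random ensembles (Frady et al., 2018; Thomas et al., 2021; Clarkson et al., 2023), and Li et al.\ (2026) give sharp thresholds for Gaussian dictionaries. Garg et al.\ (2026) prove a lower bound on the dimension for all codes. It concerns worst-case inputs and is tight up to a logarithmic factor. To our knowledge, no sharp limit on the retrieval of typical inputs was known that holds uniformly over code distributions.

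The difficulty is that retrieval depends on the far tail of the crosstalk. In a sparse code, or one with large structured blocks, this tail is far from Gaussian. The readout vector also need not equal the code vector, so it can be trained to skew the crosstalk away from the threshold. A bound on the variance does not exclude such gains.

In this study, we optimize over the code distribution and the readout together. We obtain the capacity of detection for every sequence length, recency profile and noise level (Theorem~\ref{t:det}). We obtain the capacity of classification for long noisy sequences (Theorem~\ref{t:wta}), and a matching limit for a class of codes without randomization (Theorem~\ref{t:po}). All proofs are in Methods.

\section{Results}

\subsection{Randomized block codes in a linear network}

A sequence of $M\ge2$ tokens $d_1,\dots,d_M$ is drawn independently and uniformly from an alphabet of size $D$. It is stored in $N$ neurons as
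\begin{equation}\label{e:state}
x=\sum_{k=1}^M a_k\Phi_{k,d_k}+\sigma G .
\end{equation}
Here $a_k>0$ are amplitudes, $\sigma\ge0$, and $G$ is standard Gaussian noise. A linear recurrent network with weights $\lambda U$, $U$ unitary, produces such a state, with $a_k=\lambda^{k-1}$ and $\Phi_{k,d}=U^{k-1}\Phi_d$. As in Frady et al.\ (2017), we idealize binding by taking the code vectors at different positions to be independent.

In a \emph{randomized block code}, $N=rn$ and every $\Phi_{k,d}$ consists of $r$ blocks of length $n$. All blocks are drawn independently from one finitely supported distribution $\mu$ on $\R^n$. A mean can be absorbed in the readout, so we normalize $Y\sim\mu$ by $\E Y=0$ and $\E|Y|^2=n$. Otherwise $\mu$ is arbitrary, and it may depend on $M$.

The case $n=1$ contains bipolar codes, sparse codes and quantized Gaussian codes. The case $n=2$ contains quantized phasor codes. Larger $n$ allows sparse block codes, matrix-valued codes, and any finite codebook found by design or learning, used as a block.

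We set $D=\lceil e^{RN}\rceil$ for a rate $R>0$ and let $r\to\infty$ with everything else fixed. Information is measured in nats.

\subsection{Capacity of detection with trained readouts}

In \emph{detection}, each token $d$ at position $K$ has a threshold unit that fires when $x$ lies in a half-space $H_d$. The half-spaces may be chosen with knowledge of the entire codebook. For a fixed codebook, the information retrieved from position $K$ is the sum over its units,
\[
I_K=\sup_{H_1,\dots,H_D}\ \sum_{d=1}^D I\big(\mathbf 1\{d_K=d\};\,\mathbf 1\{x\in H_d\}\big).
\]
This equals $(1-o(1))\ln D$ whenever the expected number of wrong outputs can be made to vanish. Define
\begin{equation}\label{e:CK}
C_K=\min\Big\{-\frac12\sum_{k=1}^M\ln(1-\rho_k^2)+\frac{u^2}{2}\ :\ \sum_{k=1}^M a_k\rho_k+\sigma u=a_K,\ |\rho_k|<1\Big\}.
\end{equation}

\begin{theorem}\label{t:det}
For every $M\ge2$, all amplitudes, every $\sigma\ge0$ and every position $K$,
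\[
\sup_{n,\mu,R}\ \limsup_{r\to\infty}\ \frac{\E I_K}{N}=C_K,
\]
where the expectation is over the codebook. The supremum is approached at all positions simultaneously by blocks that are nearly uniform on a high-dimensional sphere, with each code vector serving as its own readout vector.
\end{theorem}

\subsubsection{Unitary networks}

For equal amplitudes and no noise, the minimum in (\ref{e:CK}) is at $\rho_k=1/M$. The total capacity per neuron is therefore
\begin{equation}\label{e:total}
\sum_{K=1}^M C_K=-\frac{M^2}{2}\ln\Big(1-\frac1{M^2}\Big)=\frac12+\frac1{4M^2}+\cdots .
\end{equation}
This is $0.830$ bits for $M=2$, $0.765$ bits for $M=3$ and $0.725$ bits for $M=10$. The limit is $1/(2\ln2)=0.721$ bits.

\subsubsection{Networks with noise and recency effects}

Let $S=\sum_ka_k^2+\sigma^2$, and let $\beta=\max_ka_k^2/S$ be the largest share of the power held by one item. The choice $\rho_k=a_Ka_k/S$, $u=a_K\sigma/S$ in (\ref{e:CK}), together with $-\ln(1-t)\le t/(1-t)$, gives the upper bound in
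\begin{equation}\label{e:sandwich}
\frac{a_K^2}{2S}\ \le\ C_K\ \le\ \frac{a_K^2}{2S}\cdot\frac1{1-\beta^2}.
\end{equation}
The lower bound is attained by bipolar codes (Methods \ref{m:ach}). It equals $s(K)^2/(2N)$, where $s(K)=a_K\sqrt{N/S}$ is the signal-to-noise ratio of Gaussian theory.

Thus the forgetting curve of the bipolar code is within a factor $1-\beta^2$ of the optimum at every position. In a memory buffer with $\lambda$ near $1$, $\beta$ is small, and no choice of block distribution or readout can noticeably raise any part of that curve.

\subsection{Capacity of winner-take-all classification}

In \emph{classification}, the token with the largest score at position $K$ is reported. We take $a_k=1$ and $\sigma^2=M/\gamma$, so that $\gamma$ is the signal-to-noise ratio of a neuron. A candidate with blocks $y_1,\dots,y_r$ receives the score
\begin{equation}\label{e:score}
\sum_{l=1}^r\big(\ip{v(y_l)}{x_l}+b(y_l)\big),
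\end{equation}
where $v$ and $b$ are arbitrary functions on the support of $\mu$. Let $C_{\rm WTA}(M,n,\gamma)$ be the supremum of $MR$ over all $\mu,v,b,R$ for which the accuracy, averaged over codebooks, does not tend to zero as $r\to\infty$.

\begin{theorem}\label{t:wta}
For every block size $n$ and every $0<\gamma<\infty$,
\[
\lim_{M\to\infty}C_{\rm WTA}(M,n,\gamma)=\frac{\gamma}{2(1+\gamma)} .
\]
Bipolar codes attain this value.
\end{theorem}

The supremum is taken before the limit. The theorem therefore covers codes whose sparsity grows with $M$, for which the state of a neuron never becomes Gaussian. The limit stays below half a nat, whereas the Shannon capacity $\frac12\ln(1+\gamma)$ of a neuron is unbounded in $\gamma$.

\subsubsection{A designed code for two items}\label{r:acute}

Unlike detection, classification can profit greatly from large blocks when the sequence is short. Take $M=2$ and $\sigma=0$. With bipolar codes and inner-product scores, a distractor ties with the true token when it agrees with $x$ on the roughly $N/2$ nonzero components. The capacity is one bit per neuron.

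Gerencs\'er and Harangi (2019) constructed $2^{n-1}+1$ points in $\R^n$ such that all angles determined by three of them are acute. Let $\mu$ be uniform on such a set, and use $v(y)=y$, $b(y)=-|y|^2$. If a block of the state is $y'+y''$, its contribution to the score of $y$ is
\[
\ip{y}{y'+y''}-|y|^2=\ip{y'}{y''}-\ip{y'-y}{y''-y}.
\]
This is maximal exactly when $y\in\{y',y''\}$. A distractor therefore reaches the true score with probability at most $2^{-(n-2)r}$. Every total rate below $2(1-2/n)$ bits per neuron is achievable, which approaches twice the bipolar value.

\subsection{Codebooks without randomization}

Independence between blocks can be replaced by pseudo-orthogonality. Let $\phi_i,v_i\in\R^N$, $1\le i\le D$, be arbitrary vectors with
\[
\ip{v_i}{\phi_i}=1,\qquad |\ip{v_i}{\phi_j}|\le\varepsilon\quad(j\ne i).
\]
Unit $i$ fires when $\ip{v_i}{x}>\theta_i$. To test it, let $x$ be the sum of $M$ code vectors whose indices are independent and uniform on $\{j\neq i\}$. We require that each unit fires on this state with probability at most $\delta$. We also require that it fires with probability at least $1/2$ when the first summand is replaced by $\phi_i$.

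\begin{theorem}\label{t:po}
Along any sequence of such codes with $\varepsilon\to0$, $\delta\to0$, $M\to\infty$ and $\ln(1/\delta)=o(\ln(D/M))$,
\[
N\ge(2-o(1))\,M\ln(1/\delta).
\]
\end{theorem}

The constant $2$ is the one that Gaussian theory predicts for dense random codes.

\section{Discussion}

\subsection{Gaussian theory as a limit on other codes}

Gaussian theory explains why familiar VSA models perform alike: in each of them the crosstalk obeys a central limit theorem. The results above show that giving up this property does not help in detection. Sparsity, correlations within blocks and trained readouts can reshape the crosstalk, but cannot improve on the spherical code. For long sequences, the gain over a bipolar code is at most the relative amount $1/(M^2-1)$, by (\ref{e:sandwich}).

This supports the conclusion that Frady et al.\ (2017) drew from their training experiments. It also indicates where gains must come from. Iterative decoders, which subtract items already retrieved, do exceed the limits found here (Joseph and Barron, 2014; Kleyko et al., 2023).

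\subsection{Connections to the literature}

The rate $\gamma/(2(1+\gamma))$ for one round of thresholding with dense random codes is known from sparse superposition coding (Joseph and Barron, 2014). Frady et al.\ (2018) found $0.72$ bits per neuron for analog inputs. Our contribution is the converse over all block distributions and readouts, and the exact value for each $M$.

Each converse uses a bound on a large-deviation exponent, Lemma~\ref{l:cramer}, which we prove directly. The closest published results are the self-coupling inequality of Zou et al.\ (2026), which controls cross-covariances and hence readout vectors that are linear in the code vector, and the transport inequality of Bai et al.\ (2020), which needs a Gaussian marginal. Lata{\l}a and Nayar (2020) proved a related moment comparison up to a constant factor. Our proof optimizes over weights, as in Motzkin and Straus (1965), and tests the second variation with linear functions, as in Frank and Lieb (2012). Linear reweighting is also the basic step of stochastic localization (Eldan, 2013). The random-coding step in Methods \ref{m:wta} follows Merhav et al.\ (1994).

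\subsection{Scope of the results}

All results concern linear neurons. Theorem~\ref{t:det} uses the error probabilities of individual units. Requiring only that all units be correct with high probability is a weaker demand, a distinction studied by Li et al.\ (2026). Theorem~\ref{t:wta} assumes noise, a fixed block size and blockwise scores. We do not determine the capacity of codebooks that have neither block structure nor pseudo-orthogonality, and Theorem~\ref{t:po} does not reach the regime $\delta\approx M/D$.

\section{Methods}

We repeatedly use the following consequence of data processing. For probability laws $Q,P$ and an event $H$,
\begin{equation}\label{e:dp}
Q(H)\ln\frac1{P(H)}\le\KL(Q\|P)+\ln2 .
\end{equation}

\subsection{The cost of imitating a signal}

Let $Y\in\R^n$ be centered and finitely supported. Put $\Lambda(v)=\ln\E e^{\ip vY}$ and $\Lambda^*(z)=\sup_v(\ip vz-\Lambda(v))$. For $0\le\rho<1$ and $y$ in the support, $\rho y$ lies in the relative interior of the convex hull of the support. The supremum defining $\Lambda^*(\rho y)$ is therefore attained. Its value is the smallest divergence from the law of $Y$ among laws with mean $\rho y$, and the minimizing law is an exponential tilt.

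\begin{lemma}\label{l:cramer}
For $0\le\rho<1$, $\ \E\Lambda^*(\rho Y)\le-\frac n2\ln(1-\rho^2)$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_J$ be the values of $Y$. Fix $\varepsilon>0$ and $B>\max_{i,j}|y_i-y_j|/\varepsilon$. For a probability vector $w$, vectors $|v_i|\le B$ and real numbers $f_i,g_i$, put $A_{ij}=\ip{v_i}{y_j}+f_i+g_j$ and
\[
\mathcal L_\rho=\rho\sum_iw_iA_{ii}+\sum_{i,j}w_iw_j\big((1-\rho)A_{ij}-e^{A_{ij}}+1\big)-\frac\varepsilon2\sum_iw_i|v_i|^2 .
\]
Let $F(\rho)$ be the supremum over $w,v,f,g$.

\emph{A maximizer exists.} For fixed $w,v$, the function is concave in $(f,g)$. It is stationary when $\pi_{ij}=w_iw_je^{A_{ij}}$ has both marginals equal to $w$. Such $f,g$ exist because a positive matrix can be scaled to prescribed positive marginals (Sinkhorn, 1967). Normalize $\sum_jw_je^{g_j}=1$. The marginal equations then bound $|f_i|$ and $|g_i|$ on the support of $w$ by $2B\max_j|y_j|$. So the supremum can be taken over a compact set.

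\emph{First variation.} Take a maximizer and discard the indices with $w_i=0$. Translate the $y_j$ so that $\sum_jw_jy_j=0$, adjusting $f$ to keep $A$ unchanged. The gradient in $v_i$ is $w_i(\rho y_i-\bar y_i-\varepsilon v_i)$, where $\bar y_i=\sum_j\pi_{ij}y_j/w_i$. Both $\rho y_i$ and $\bar y_i$ lie in the convex hull of the $y_j$. By the choice of $B$, the gradient points inward when $|v_i|=B$. Hence $|v_i|<B$ and
\begin{equation}\label{e:first}
\bar y_i=\rho y_i-\varepsilon v_i .
\end{equation}

\emph{Second variation.} Let $e$ be a unit eigenvector of $\sum_iw_iy_iy_i^\top$, with eigenvalue $\ell\ge0$. Put $h_i=\ip e{y_i}$ and $b_e=\sum_iw_ih_i\ip e{v_i}$. Then $\sum_iw_ih_i=0$, $\sum_iw_ih_i^2=\ell$, and, using (\ref{e:first}),
\[
\sum_{i,j}w_iw_jh_ih_jA_{ij}=\ell b_e,\qquad c:=\sum_{i,j}\pi_{ij}h_ih_j=\rho\ell-\varepsilon b_e .
\]
With $\alpha=\rho/(1+\rho)$, replace $w_i$ by $w_i(1+sh_i)$ and $A_{ij}$ by $A_{ij}-s\alpha(h_i+h_j)$. This is admissible for small $|s|$. The coefficient of $s^2$ in $\mathcal L_\rho$ is
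\begin{align*}
&-2\alpha\rho\ell+(1-\rho)(\ell b_e-2\alpha\ell)-c+(2\alpha-\alpha^2)(\ell+c)\\
&\qquad=(1-\rho)\ell b_e-\alpha^2\ell-(1-\alpha)^2c ,
\end{align*}
and it must be nonpositive. Since $\alpha^2+(1-\alpha)^2\rho=\rho/(1+\rho)$, we obtain
\[
\big((1-\rho)\ell+(1-\alpha)^2\varepsilon\big)\,b_e\le\frac{\rho\ell}{1+\rho},\qquad\text{so}\qquad b_e\le\frac\rho{1-\rho^2}.
\]
Summing over an orthonormal eigenbasis gives $\sum_iw_i\ip{v_i}{y_i}\le n\rho/(1-\rho^2)$.

\emph{Integration in $\rho$.} The last sum is the slope in $\rho$ of $\mathcal L_\rho$ at the maximizer. The function $F$ is a supremum of affine functions with bounded slopes. It is thus Lipschitz, with $F'(\rho)\le n\rho/(1-\rho^2)$ almost everywhere. Also $F(0)\le0$, because $t-e^t+1\le0$. Hence $F(\rho)\le-\frac n2\ln(1-\rho^2)$.

Finally, return to the original points and let $w$ be the law of $Y$. Let $v_i$ attain $\Lambda^*(\rho y_i)$, and take $f_i=-\Lambda(v_i)$, $g_i=0$ and $B$ large. Then $\mathcal L_\rho=\E\Lambda^*(\rho Y)-\frac\varepsilon2\sum_iw_i|v_i|^2$. Let $\varepsilon\to0$.
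\end{proof}

\subsection{Upper bound for detection}

The problem (\ref{e:CK}) is strictly convex. Its minimizer satisfies
\begin{equation}\label{e:lagr}
\rho_k/(1-\rho_k^2)=ta_k,\qquad u=t\sigma
\end{equation}
for some $t>0$, so $0<\rho_k<1$. Put $c(y)=\sum_k\Lambda^*(\rho_ky)+u^2|y|^2/2$. By Lemma~\ref{l:cramer},
\begin{equation}\label{e:cost}
\E c(Y)\le nC_K .
\end{equation}
Let $P$ be the law of (\ref{e:state}) when all $M$ code vectors are freshly drawn. Let $P_y$ be the law when the vector at position $K$ is fixed to $y=(y_1,\dots,y_r)$. In this subsection, implicit constants may depend on $\mu$, the amplitudes, $\sigma$ and $R$.

\subsubsection{Crosstalk can imitate the signal for any half-space}

\begin{lemma}\label{l:half}
For every $y\in(\operatorname{supp}\mu)^r$ and every open or closed half-space $H$, there is a law $Q$ with
\[
Q(H)\ge P_y(H)-O(r^{-1/3}),\qquad \KL(Q\|P)\le\sum_{l}c(y_l)+O(r^{2/3}),
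\]
uniformly in $y$ and $H$.
\end{lemma}

\begin{proof}
Let $V=\R^n$ if $\sigma>0$, and let $V$ be the span of the support of $\mu$ otherwise. We may assume that $H$ has inward normal $w=(w_1,\dots,w_r)$ with all $w_l\in V$. Let $\mathcal A$ consist of the $m=\lceil r^{2/3}\rceil$ indices with the largest $|w_l|$. Let $\omega$ be the smallest of these $m$ norms.

Draw $X\sim P_y$, and construct $\tilde X$ independently across blocks as follows.
\begin{itemize}
\item For $l\in\mathcal A$, draw an independent copy $X_l'$ of $X_l$. Let $\tilde X_l$ be whichever of the two has the larger inner product with $w_l$. Its density relative to a block of $P$ is at most $2/\min_z\mu(z)$, the minimum being over the support.
\item For $l\notin\mathcal A$, draw the item at each position $k$ from the tilt of $\mu$ with mean $\rho_ky_l$. Draw the standard noise with its mean shifted to $uy_l$. The resulting block $\tilde X_l$ has mean $a_Ky_l=\E X_l$. Its divergence from a block of $P$ is at most $c(y_l)$.
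\end{itemize}
The law $Q$ of $\tilde X$ satisfies the divergence bound. Moreover,
\[
\ip w{\tilde X-X}=\sum_{l\in\mathcal A}\ip{w_l}{X'_l-X_l}_++\sum_{l\notin\mathcal A}\ip{w_l}{\tilde X_l-X_l}.
\]
If $\omega=0$, this is nonnegative, so suppose $\omega>0$.

The law of $X'_l-X_l$ is symmetric and does not depend on $y_l$. Since $M\ge2$, its support spans $V$. By compactness, there is $c_0>0$ with $\E\min(1,\ip e{X'_l-X_l}_+)\ge c_0$ for all unit vectors $e\in V$. By Chebyshev's inequality, the first sum is at least $c_0m\omega/2$ except with probability $O(1/m)$.

The second sum is centered and has variance $O(r\omega^2)$. It is at least $-c_0m\omega/2$ except with probability $O(r/m^2)$. So $\ip w{\tilde X}\ge\ip wX$ with probability $1-O(r^{-1/3})$.
\end{proof}

\subsubsection{Readouts that depend on the codebook}

We use the relative deviation inequality of Vapnik and Chervonenkis, in the form proved by Anthony and Shawe-Taylor (1993). Let $\hat P$ be the empirical law of $D$ independent samples from a law $P$ on $\R^N$. Let $T$ be the supremum of $(P(H)-\hat P(H))/\sqrt{P(H)}$ over half-spaces with $P(H)>0$. Then
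\[
\Pr(T>s)\le4(2D+1)^{N+1}e^{-Ds^2/4}.
\]
For $D=\lceil e^{RN}\rceil$, this gives $\E T^2=O(N^2/D)$. For every half-space we have $P(H)\le2\hat P(H)+T^2$ and, by taking complements, $|P(H)-\hat P(H)|\le T$.

Fix a token $d$ and write $y=\Phi_{K,d}$. For the realized codebook, let
\[
q(H)=\Pr(x\in H),\qquad h(H)=\Pr(x\in H\mid d_K=d).
\]
Identify the alphabet with $\mathbb Z_D$. For fixed shifts $s_1,\dots,s_M$ and independent noises $G_j$, the $D$ vectors $\sum_ka_k\Phi_{k,j+s_k}+\sigma G_j$ are independent samples from $P$. Averaging their empirical law over the shifts and the noises gives $q$. The same construction on the positions $k\ne K$ relates $h$ to $P_y$. By Jensen's inequality, the random variables
\[
\Delta=\sup_H\,(P(H)-2q(H))_+,\qquad\Delta'=\sup_H|h(H)-P_y(H)|
\]
satisfy $\E\Delta=O(N^2/D)$ and $\E\Delta'=O(N/\sqrt D)$.

Now let $H$ be any half-space, and abbreviate $h=h(H)$, $q=q(H)$. Passing to the complement does not change the information, so assume $q\le1/2$. The mutual information of the unit is the average divergence of its two conditional output laws from the unconditional one. The case $d_K=d$ contributes at most $D^{-1}(h\ln(h/q)+\ln2)$. The other case contributes at most $-(1-D^{-1})\ln(1-D^{-1})\le D^{-1}$. Hence
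\[
D\cdot I\big(\mathbf 1\{d_K=d\};\mathbf 1\{x\in H\}\big)\le hL+2,\qquad L=(\ln(h/q))_+,
\]
with $L=0$ if $h=0$.

We have $h/q\le D$, so $L\le\ln D$. Multiplying $P(H)\le2q+\Delta$ by $h/q$ also gives
\[
L\le\ln\frac1{P(H)}+\ln(2+D\Delta).
\]
Take $Q$ from Lemma~\ref{l:half}, so that $h\le Q(H)+\Delta'+O(r^{-1/3})$. By (\ref{e:dp}),
\[
hL\le\sum_lc(y_l)+O(r^{2/3})+\ln(2+D\Delta)+\big(\Delta'+O(r^{-1/3})\big)\ln D .
\]
The right side does not depend on $H$. By (\ref{e:cost}), its expectation is at most $NC_K+o(N)$. Summing over the $D$ units proves the upper bound in Theorem~\ref{t:det}.

\subsection{Codes that attain the bound}\label{m:ach}

Let $g(s)=\max_{|\rho|<1}\big(s\rho+\frac12\ln(1-\rho^2)\big)$. Let $Z$ be uniform on the sphere of radius $\sqrt n$, and let $y$ lie on that sphere. The density of $\ip yZ/n$ is proportional to $(1-\rho^2)^{(n-3)/2}$. Laplace's method gives $\frac1n\ln\E e^{s\ip yZ}\to g(s)$ as $n\to\infty$.

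Fix $\varepsilon>0$, take $n$ large, and round $Z$ symmetrically to a fine finite net of the sphere. This gives a centered law $\mu$ with
\[
\ln\E_\mu e^{ta_k\ip yZ}\le n\,(g(ta_k)+\varepsilon)
\]
for all $y$ on the sphere and all $k$, where $t$ is from (\ref{e:lagr}). One $\mu$ serves for the finitely many positions $K$.

Let unit $d$ fire when $\ip{\Phi_{K,d}}x\ge(1-\varepsilon)a_KN$. By the law of large numbers, its hit probability $\bar h$, averaged over codebooks, tends to $1$. When $d_K\ne d$, the state is independent of $\Phi_{K,d}$. Chernoff's bound then shows that the averaged false-alarm probability $\bar f$ satisfies
\begin{align*}
\frac1N\ln\frac1{\bar f}&\ge(1-\varepsilon)ta_K-\sum_kg(ta_k)-\frac{t^2\sigma^2}2-M\varepsilon\\
&=C_K-\varepsilon(ta_K+M).
\end{align*}
The equality uses (\ref{e:lagr}) and the constraint in (\ref{e:CK}).

Mutual information is convex in the channel, so
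\[
\E I_K\ge\bar h\ln\frac1{\bar f+1/D}-\ln2 .
\]
Taking $R\ge\max_KC_K$ and $\varepsilon\to0$ completes the proof of Theorem~\ref{t:det}.

For bipolar codes, use $\ln\cosh s\le s^2/2$ in place of $g$, and take $t=a_K/S$. The same calculation gives the exponent $a_K^2/(2S)$ in (\ref{e:sandwich}). At any smaller rate, with probability tending to $1$, the true token passes the threshold and no distractor does. Winner-take-all retrieval is then correct as well, which proves the lower bound in Theorem~\ref{t:wta}.

\subsection{Upper bound for classification}\label{m:wta}

In detection, a false alarm may be caused by an atypical state. To defeat winner-take-all retrieval, a distractor must imitate the signal while the state keeps exactly its original distribution. The next lemma achieves this.

Rescale a block of the state to $X=Z_1+\dots+Z_M+G$. Here the $Z_k\sim\mu$ are independent and centered, $G$ is standard Gaussian, and $M\,\E|Z_k|^2=n\gamma$.

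\begin{lemma}\label{l:joint}
Given $n$, $\gamma$ and $\varepsilon>0$, the following holds for all sufficiently large $M$ and every such $\mu$. There is a coupling of $Y\sim\mu$ with $X$ such that
\[
\E[X\mid Y]=Y,\qquad I(Y;X)\le\frac nM\Big(\frac\gamma{2(1+\gamma)}+\varepsilon\Big).
\]
\end{lemma}

\begin{proof}
Fix $T$ large and $0<\kappa\le1/2$ small. Below, $C$ and all implicit constants depend only on $n,\gamma,T,\kappa$.

Call a value \emph{heavy} if its norm exceeds $T$, and \emph{light} otherwise. Let $p$ be the probability of a heavy value, so that $\eta:=Mp\le n\gamma/T^2$. Let $\mu_0$ be the conditional law of light values, and let $m_0$ be its mean.

If $Z_1$ is heavy, set $Y=Z_1$. If $Z_1$ is light, we draw $Y\sim\mu_0$ independently of $Z_1$ and couple it to the rest of the state.

\emph{Step 1: tilting the light items.} For $k\ge2$, generate $Z_k$ by drawing $L_k\sim\mu_0$ and, with probability $p$, replacing it by an independent heavy value. The conditional mean of $Z_2+\dots+Z_M+G$ given the $L_k$ and $G$ is
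\[
\xi=(1-p)\sum_{k=2}^M(L_k-m_0)+G .
\]
For light $y$, put $z=(y-m_0)/(1-\kappa)$. Then $|z|\le4T$. For $y\sim\mu_0$, the vector $z$ is centered and has second moment $O(1/M)$. Let $\Gamma$ be the log moment generating function of $\xi$.

Put $a=\gamma/(1+\gamma)$, and define $\rho$ by $(1-p)(M-1)\rho=a/(1-\kappa)$. We can give $\xi$ the mean $z$ by tilting each $L_k$ to mean $m_0+\rho(y-m_0)$ and shifting $G$ by $(1-a)z$. Lemma~\ref{l:cramer}, applied to $\mu_0$ after centering, gives
\begin{equation}\label{e:gamma}
\E_{\mu_0}\Gamma^*(z)\le\frac{n\,\big(a^2+(1-a)^2\gamma+o(1)\big)}{2M(1-\kappa)^2}=\frac{n\,(a+o(1))}{2M(1-\kappa)^2}.
\end{equation}

\emph{Step 2: the marginal is nearly preserved.} Let $1+F_z(\xi)=e^{\ip v\xi-\Gamma(v)}$ be the density of the tilt with mean $z$, so that $\nabla\Gamma(v)=z$.

The summands of $\xi$ other than $G$ are centered, bounded by $2T$, and have bounded total variance. Hence $\E e^{s|\xi|}$ is bounded for each fixed $s$, uniformly in $M$ and $\mu$. The first three derivatives of $\Gamma$ are therefore uniformly bounded on bounded sets. Also $\nabla^2\Gamma\succeq I$, because of $G$. So $v$, as a function of $z$, has two bounded derivatives on $|z|\le4T$.

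It follows that $F_z(\xi)$ and its first two derivatives in $z$ are bounded by $\Theta=Ce^{C|\xi|}$, and all moments of $\Theta$ are bounded. Expand at $z=0$, where $F_0=0$. The linear term averages to zero, so
\[
\bar F(\xi):=\E_{\mu_0}F_z(\xi)\qquad\text{satisfies}\qquad|\bar F|\le C\Theta/M .
\]

\emph{Step 3: making the marginal exact.} Let $\Omega=\{\Theta\le\sqrt M\}$. Let $\varphi=\sqrt{\pi/2}\,\operatorname{sign}(G)$, taken componentwise, so that $\E\varphi=0$ and $\E[\varphi\xi^\top]=I$. With expectations over the $L_k$ and $G$, define
\begin{gather*}
\alpha_z=\E[(F_z-\bar F)\mathbf 1_\Omega],\qquad\beta_z=\E[(F_z-\bar F)\mathbf 1_\Omega\,\xi]-z,\\
\tilde F_z=(F_z-\bar F)\mathbf 1_\Omega-\alpha_z-\ip{\beta_z}\varphi .
\end{gather*}
Then $\E\tilde F_z=0$, $\E[\tilde F_z\xi]=z$, and $\E_{\mu_0}\tilde F_z=0$ pointwise.

Without the factor $\mathbf 1_\Omega$, both $\alpha_z$ and $\beta_z$ would vanish. The moment bounds on $\Theta$ thus give $|\alpha_z|+|\beta_z|=O(1/M)$. Consequently $\tilde F_z=F_z\mathbf 1_\Omega+W_z$, where $|W_z|=O(M^{-1/2})$ and $\E W_z^2=O(M^{-2})$.

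For large $M$, the function $1+(1-\kappa)\tilde F_z$ is nonnegative. It is then the density, relative to the product law, of a coupling of $Y\sim\mu_0$ with $(L_2,\dots,L_M,G)$. In this coupling, $\E[\xi\mid Y=y]=y-m_0$. Since a light $Z_1$ has mean $m_0$, we have $\E[X\mid Y]=Y$ in both the light and the heavy case. The state $X$ has its original law.

\emph{Step 4: the information.} The function $\psi(s)=(1+s)\ln(1+s)-s$ is convex, with $0\le\psi(s)\le s^2$ for $s\ge-1$, and $\E\psi(F_z)=\Gamma^*(z)$. By data processing and convexity,
\begin{align*}
I(Y;X\mid\text{light})&\le\E_{\mu_0}\E\,\psi\big((1-\kappa)\tilde F_z\big)\\
&\le\E_{\mu_0}\big(\Gamma^*(z)+\E W_z^2/\kappa\big).
\end{align*}
The term involving $W_z$ is $O(M^{-2})$.

In the heavy case, $\E[|Y|^2\mid\text{heavy}]\le n\gamma/\eta$. The capacity of the Gaussian channel gives
\[
I(Y;X\mid\text{heavy})\le\tfrac n2\ln(1+\gamma/\eta).
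\]
Let $\chi$ indicate that $Z_1$ is heavy, and let $N_h$ count the heavy items. The pair $(\chi,X)$ has its original law. By exchangeability, $X$ depends on $\chi$ only through $N_h$. Since $\Pr(\chi=1\mid N_h)=N_h/M$ and $\E[N_h\mid\chi=1]\le1+\eta$, Jensen's inequality gives
\[
I(\chi;X)\le I(\chi;N_h)\le p\ln(1+1/\eta)-\ln(1-p).
\]
As $\chi$ is a function of $Y$, the chain rule and (\ref{e:gamma}) yield
\[
M\,I(Y;X)\le\frac{n\,(a+o(1))}{2(1-\kappa)^2}+\frac{n\eta}2\ln\Big(1+\frac\gamma\eta\Big)+\eta\ln\Big(1+\frac1\eta\Big)+2\eta ,
\]
where the terms in $\eta$ are absent if $p=0$. They tend to zero uniformly as $T\to\infty$. Choose $T$ and $\kappa$ first, and then $M$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:wta}]
Suppose $MR>\gamma/(2(1+\gamma))+\varepsilon$, with $M$ as in Lemma~\ref{l:joint}. If $v$ is constant, the decision ignores the state and the accuracy is $1/D$. So assume that it is not.

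Under the coupling of Lemma~\ref{l:joint}, the mean score of a block equals its true mean $s_0=\E[\ip{v(Y)}Y+b(Y)]$, and the information is less than $nR$. There is also a coupling with mean score above $s_0$. To obtain it, take two independent true pairs $(Z_1,X)$, and exchange their symbols whenever this raises the sum of their scores. This preserves the marginals. It happens with positive probability, because the noise has full support. The information of this coupling is finite, because $\mu$ is finitely supported.

Mixing in a small amount of the second coupling gives a coupling $Q$ with information $I_Q<nR$ and mean score $s_1>s_0$. Fix $s\in(s_0,s_1)$ and $J\in(I_Q,nR)$.

For a state $x$, let $\mathcal B_x$ be the set of code vectors with score above $rs$ whose likelihood ratio $Q^{\otimes r}(\cdot\mid x)/\mu^{\otimes r}(\cdot)$ is at most $e^{rJ}$. The true state has the same law as the state under $Q^{\otimes r}$. By the law of large numbers, with probability tending to $1$, the true score is below $rs$ and $Q^{\otimes r}(\mathcal B_x\mid x)\ge1/2$. In that case $\mu^{\otimes r}(\mathcal B_x)\ge e^{-rJ}/2$.

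The $D-1$ distractors are independent of each other and of the state, and $De^{-rJ}\to\infty$. So one of them lies in $\mathcal B_x$, and wins, with probability tending to $1$.
\end{proof}

\subsection{Pseudo-orthogonal codebooks}

\begin{proof}[Proof of Theorem~\ref{t:po}]
Let $L=\ln(1/\delta)$. We may assume $N\le2ML$. Fix $\kappa>0$, and put $\rho=(1+2\kappa)/M$ and $c=-\frac N2\ln(1-\rho^2)$, so that $Mc=O(L)$.

Let $\bar\phi$ be the mean code vector. Apply Lemma~\ref{l:cramer} to the centered codebook. It gives an index $i$ and a law $\pi$ on the alphabet under which the mean code vector is $\bar\phi+\rho(\phi_i-\bar\phi)$. The divergence of $\pi$ from the uniform law is at most $c$. With $b=\pi(i)$, we have $b\ln(bD)-b\le c$. Since $L=o(\ln(D/M))$, it follows that $Mb\to0$.

Let $m$ be the average of $\ip{v_i}{\phi_j}$ over $j\ne i$. Put $g_j=\ip{v_i}{\phi_j}-m$, so that $|g_j|\le2\varepsilon$ for $j\ne i$. Let $\E_0$ denote the uniform average over $j\ne i$.

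Conditioned on $j\ne i$, the law $\pi$ has divergence at most $c/(1-b)$ from the uniform law on these indices. It gives $g$ a mean of at least $(\rho-b)(1-m)$, which eventually exceeds $(1+\kappa)/M$. So there is a tilt $\pi_t(j)\propto e^{tg_j}$ on $j\ne i$, with $t>0$, with mean exactly $(1+\kappa)/M$ and divergence at most $c/(1-b)$. We have $\E_0e^{tg}\ge1$ and $(e^{tg}-1)g^2\le2\varepsilon(e^{tg}-1)g$. Therefore
\begin{equation}\label{e:var}
M\,\E_{\pi_t}g^2\le s^2+2\varepsilon(1+\kappa),\qquad s^2:=M\,\E_0g^2 .
\end{equation}

The condition on hits and Chebyshev's inequality give $\theta_i-Mm\le1+\varepsilon+2s$. Suppose $s$ stayed bounded away from zero along a subsequence. The summands $g_j$ are uniformly $o(s)$, so the central limit theorem would keep the false-alarm probability bounded away from zero. Hence $s\to0$.

By (\ref{e:var}), when the $M$ indices are drawn from $\pi_t$, the quantity $\ip{v_i}x-Mm$ has mean $1+\kappa$ and vanishing variance. The unit then fires with probability tending to $1$. By (\ref{e:dp}),
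\[
(1-o(1))L\le\frac{Mc}{1-b}+\ln2=(1+o(1))\frac{(1+2\kappa)^2N}{2M}+\ln2 .
\]
Let $\kappa\to0$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47, 1993.

Y. Bai, X. Wu, and A. \"Ozg\"ur. Information constrained optimal transport: From Talagrand, to Marton, to Cover. arXiv:2008.10249, 2020.

K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

E. P. Frady, D. Kleyko, and F. T. Sommer. Theory of the superposition principle for randomized connectionist representations in neural networks. arXiv:1707.01429, 2017.

E. P. Frady, D. Kleyko, and F. T. Sommer. A theory of sequence indexing and working memory in recurrent neural networks. \emph{Neural Computation}, 30, 2018.

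R. L. Frank and E. H. Lieb. Sharp constants in several inequalities on the Heisenberg group. \emph{Annals of Mathematics}, 176, 2012.

N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

B. Gerencs\'er and V. Harangi. Acute sets of exponentially optimal size. \emph{Discrete \& Computational Geometry}, 62, 2019.

A. Joseph and A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Transactions on Information Theory}, 60, 2014.

P. Kanerva. Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors. \emph{Cognitive Computation}, 1, 2009.

D. Kleyko et al. Efficient decoding of compositional structure in holistic representations. \emph{Neural Computation}, 35, 2023.

R. Lata{\l}a and P. Nayar. Hadamard products and moments of random vectors. \emph{Advances in Mathematics}, 375, 2020.

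X. Li, L. Lin, D. Shi, J. Jiang, J. Gao, and A. Han. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.

N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai. On information rates for mismatched decoders. \emph{IEEE Transactions on Information Theory}, 40, 1994.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

T. A. Plate. \emph{Holographic Reduced Representation}. CSLI Publications, 2003.

R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 74, 1967.

A. Thomas, S. Dasgupta, and T. Rosing. A theoretical perspective on hyperdimensional computing. \emph{Journal of Artificial Intelligence Research}, 72, 2021.

J. Zou, J. Chen, A. \"Ozg\"ur, and J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.
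\par}
\end{document}
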